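# How random must a file be? Limited independence for sequential addressing sub-sampling with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential addressing sub-sampling reads a stored file through contiguous windows with random starting points. Its theory presupposes a perfectly shuffled file. We determine, up to a small factor, how much of this randomness is needed. Consider any procedure that reads $K$ windows of length $n$, at independent uniform starting points, from a file of $N$ records, and carries $S$ bits between windows. Put $T=1+nK/N$ and take $d\ge S+\log_2(K+1)$. We prove that, for each fixed $\gamma>0$, a $k$-wise uniform order with $k\ge C_\gamma n(dT)^{1+\gamma}$ gives the same output distribution as a perfect shuffle, up to $2^{-d}$ in total variation. Likewise, $k$-wise independent data can replace independent data. If $S\ge2$, $n\le N/40$ and $nK\ge 8N\log N$, then $k$ must be at least of order $\min(N,nST/\log N)$. As a consequence, for fixed $\zeta>0$, disk blocks of $B$ records and memory for $4B^2$ records, a constant number of scans prepares any file for all such procedures with $ndT\le N^{1-\zeta}$. This permits nearly $N^2$ reads when $n$ and $S$ are $N^{o(1)}$.

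**KEYWORDS** Hoeffding decomposition, limited independence, massive data, memory constraint, sequential addressing, sub-sampling

## 1 | INTRODUCTION

When data are kept on a hard drive, locating a record can cost far more than reading it. Sequential addressing sub-sampling (SAS) therefore draws one random starting point and reads a whole window from there (Pan et al., 2020). The sequential one-step (SOS) estimator of Wang et al. (2022) repeats this operation and passes only a short summary from each window to the next.

These methods need the file to be in uniformly random order, and this requirement is expensive. With blocks of $B$ records and memory for $M$ records, an exact shuffle takes of order $\log_{M/B}(N/B)$ scans (Sanders, 1998). For indivisible records and $B\ge\log N$, this cannot be improved (Aggarwal & Vitter, 1988). It is natural to ask how much of the shuffle a memory-limited procedure can use.

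Two lines of work come close to this question. The first analyses cheap partial shuffles for one particular algorithm, usually stochastic gradient descent (Livne et al., 2023; Xu et al., 2022). The second shows that limited independence is enough for a whole class of tests, such as halfspaces (Diakonikolas et al., 2010) or bounded-depth circuits (Braverman, 2010). For memory-limited tests, Haramaty et al. (2018) and Forbes and Kelley (2018) prove such results when each input is read once and independent noise is added to it. SAS adds no noise and may read every record many times.

The case $n=1$ of SAS is the random-query model of Raz and Zhan (2020). In that model, Dinur (2024) proved that computing a Boolean function with bounded error requires $KS$ to be at least $N$ times its total influence, up to logarithmic factors. Our argument needs exponentially small tails, which that bound does not provide. We know of no earlier limited-independence theorem for this model.

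In this work, we show that a memory-limited SAS procedure is sensitive only to interactions among about

$$\text{window length}\times\text{memory}\times\text{number of passes}$$

records. More precisely, its output probabilities have exponentially small Hoeffding components beyond order $C_\gamma n(dT)^{1+\gamma}$. Any two file distributions that agree up to this order, one of them a uniform shuffle or a product law, give almost the same output. No statistical model or smoothness is assumed. A parity construction shows that the order is nearly optimal once about $\log N$ passes are made.

Section 2 states the model and the main results, and gives a shuffle with linear transfer cost. Section 3 treats two applications, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 | SUB-SAMPLING WITH BOUNDED MEMORY

### 2.1 | Basic notations

Write the file as $x=(x_1,\ldots,x_N)$. The window with starting point $i\le N-n+1$ is $(x_i,\ldots,x_{i+n-1})$.

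An *$S$-bit procedure* has $2^S$ states and a fixed initial state. At step $t=1,\ldots,K$, a starting point is drawn uniformly and independently of everything else. The new state may be any measurable randomised function of $t$, the old state, the starting point and the window. The output is the final state. Computation within a window is unrestricted. We call $T=1+nK/N$ the number of passes.

The reference law $U$ of the file satisfies one of the following conditions.

(C1) The file is a uniformly random arrangement of $N$ given, labelled records.

(C2) The records are independent, with arbitrary distributions.

A law $\mu$ is *$k$-wise equal to $U$* if any $k$ or fewer positions have the same joint distribution under $\mu$ and $U$. Under (C1), $\mu$ is a law on arrangements of the same records, and we call it *$k$-wise uniform*.

Let $\mathcal V_k\subset L^2(U)$ be the closed span of the functions of at most $k$ positions. Write $F^{\le k}$ for the projection of $F$ on $\mathcal V_k$, and $F^{>k}=F-F^{\le k}$. Under (C2), $F^{\le k}$ is the Hoeffding expansion truncated at order $k$.

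### 2.2 | Theoretical properties

**Theorem 1.** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Assume (C1) or (C2), and consider any $S$-bit procedure. Let $d$ and $k$ be integers with*

$$d\ge S+\log_2(K+1),\qquad k\ge C_\gamma\, n\,(dT)^{1+\gamma}.$$

*(1) If $F(x)$ is the probability, given the file $x$, that the output lies in a specified set, then $\|F^{>k}\|_{L^2(U)}\le2^{-d}$.*

*(2) If $\mu$ is $k$-wise equal to $U$, then the output distributions under $\mu$ and $U$ differ by at most $2^{-d}$ in total variation.*

Appendix B.1 contains the proof. The difficulty is that, when $T\gg\log N$, every record is read with high probability. We hide a random fraction of the file from the procedure and extrapolate back to fraction zero. The main step, Lemma 4, shows that bounded memory makes this extrapolation exponentially accurate, for every file and every $N$.

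The next result shows that none of the three factors in $k$ can be removed.

**Proposition 1.** *Assume (C1), $S\ge2$, $n\le N/40$ and $nK\ge8N\log N$. If $k\le\min(N,\ nST/\log N)/300$, then there are a $k$-wise uniform law $\mu$ and an $S$-bit procedure whose output distributions under $\mu$ and $U$ differ by at least $1/4$.*

Appendix B.2 contains the proof. In this range, and for $S\ge\log_2(K+1)$, the two results match up to a factor of order $(ST)^\gamma\log N$.

The same construction shows that random starting points are essential. A single deterministic scan with one bit of memory detects a certain $k$-wise uniform order with $k$ proportional to $N$.

### 2.3 | A shuffle with linear transfer cost

Theorem 1 reduces the preparation of a file to producing a nearly $k$-wise uniform order. Suppose that one transfer moves a block of $B\le N$ records, and that memory holds $M\ge4B^2$ records together with counters. Fix $\zeta\in(0,1)$ and put $\gamma=\zeta/3$.

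**Algorithm 1.** Row–column shuffle

- **Step 0.** If $B>N^{\gamma/4}$, or $N$ is below a constant depending on $\zeta$, perform an exact shuffle and stop.
- **Step 1.** Split the records uniformly at random into $B$ rows of length $m=B\lfloor N/B^2\rfloor$ and a remainder. Shuffle the remainder in memory.
- **Step 2.** Repeat $\lceil280/\gamma\rceil$ times:
  1. Apply one uniform permutation to the columns.
  2. Cut each row into chunks of $B$ consecutive records, and permute the chunks uniformly, independently across rows.
- **Step 3.** Write out the rows in succession, followed by the remainder.

**Theorem 2.** *Algorithm 1 uses $O_\zeta(N/B)$ transfers. Take any input file, any $S$-bit procedure, and an integer $d\ge S+\log_2(K+1)$ with $ndT\le N^{1-\zeta}$. The output distributions after Algorithm 1 and after a uniform shuffle differ by at most $2^{-d}+1/N$ in total variation.*

Appendix B.3 contains the proof. The analysis of the shuffle uses standard character estimates. The range of $K$ comes from Theorem 1: if $n$ and $S$ are $N^{o(1)}$, one preparation supports $N^{2-\zeta-o(1)}$ windows.

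## 3 | APPLICATIONS

### 3.1 | The SOS estimator

With $p$ parameters, the SOS method carries its current estimate and two running sums for its standard error. These are $O(p^2)$ numbers. Suppose that each is stored in $O(\log N)$ bits, and that $np^2T\le N^{1-\zeta}$.

Apply Theorem 2 with $\zeta/2$ in place of $\zeta$, and with $d\ge\log_2N$ of order $p^2\log N$. For large $N$, the joint law of the estimator and its standard error is then within $2/N$ of its law under a perfect shuffle. The original file may be in any order, for example sorted by the response. Hence limiting distributions and coverage probabilities established for shuffled files remain valid after Algorithm 1, including when $nK\gg N$.

### 3.2 | Time–memory lower bounds

Let the records be independent fair signs and let $n=1$. Suppose that $1\le S\le N^{1-\zeta}$ and $KS\le N^{2-\zeta}$. Take $d=\lceil S+\log_2(K+1)+N^{\zeta/3}\rceil$ and $\gamma=\zeta/3$. For large $N$, Theorem 1(1) applies with some $k<N$.

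The product of all signs is orthogonal to $\mathcal V_k$. Every procedure therefore guesses it correctly with probability at most $1/2+2^{-N^{\zeta/3}}$. Dinur (2024) has the sharper range of $KS$, but for bounded error.

## 4 | CONCLUDING REMARKS

For uniform SAS, the randomness required of a file is governed by the product of window length, memory and number of passes. The results are theoretical, and the constants in the proofs are far too large to guide an implementation.

Three questions remain. We do not know whether the factor $(dT)^\gamma$ can be removed. Proposition 1 does not cover fewer than about $\log N$ passes. Finally, Theorem 1 fails for general addressing rules, and it would be useful to know which adaptive rules it tolerates.

## APPENDIX A. USEFUL LEMMAS

Throughout, $R=10^5$ and $\Lambda=R^4$.

Lemmas 1 and 2 share the following setting. Let $Y$ be uniform on $\{-1,1\}^m$, with its coordinates divided into at most $d$ groups $I_j$. Let $W$ be a randomised function of $Y$ with at most $2^d$ values. For a complex function $g$ of $Y$, put

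$$\|g\|_W=\|E(g\mid W)\|_{4/3}.$$

Norms and conditional expectations given $W$ average over $(Y,W)$ only.

Fix $0<\epsilon\le1$. Let $\omega_j\in\{0,\pm1\}^{I_j}$ be independent vectors with independent entries, equal to $1$ and to $-1$ with probability $\epsilon/2$ each. Define

$$Z_j=\prod_{i\in I_j}(1+\omega_{ji}Y_i)-1.$$

Thus $1+Z_j$ is the density of $Y$ after the coordinates in the support of $\omega_j$ are frozen at $\omega_j$. The constant Walsh coefficient of $Z_j$ is zero. Its other coefficients $\hat Z_j(J)$, $J\subset I_j$, are centred and uncorrelated, with variance $\epsilon^{|J|}$. Let $Z_{j1},Z_{j2},\ldots$ be independent copies of $Z_j$.

**Lemma 1.** *Let $g=\prod_jg_j$, where each $g_j$ is $\sum_ic_{ji}Z_{ji}$ or $1+\sum_ic_{ji}Z_{ji}$. Suppose that the constants satisfy $\sum_i|c_{ji}|^2\le\sigma$ for all $j$, where $1\le\sigma\le1/\epsilon$. Then $E\|E(g\mid W)\|_2^2\le4^{\sigma\epsilon d}$.*

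*Proof.* Put $u=\sigma\epsilon$, $f_s(Y)=P(W=s\mid Y)$ and $p_s=P(W=s)$. The Walsh coefficients of $g$ are orthogonal random variables with $E|\hat g(J)|^2\le u^{|J|}$. The inequality of Bonami (1970) states that $\sum_Ju^{|J|}\hat f(J)^2\le\|f\|_{1+u}^2$. Since $0\le f_s\le1$, the expectation in the lemma is at most

$$\sum_sp_s^{-1}\|f_s\|_{1+u}^2\le\sum_sp_s^{1-2u/(1+u)}\le2^{2ud}.$$

The last step is Hölder's inequality. ∎

**Lemma 2.** *Let $0<\beta\le1/16$, let $\nu\ge1$ be an integer, and put $w_0=52R\nu$. Then*

$$\log E\max_{|z_{ji}|\le R}\Big\|\prod_j\Big(1+\sum_{i\le\nu}z_{ji}Z_{ji}\Big)\Big\|_W\le b(\nu):=2w_0^{3/\beta}\epsilon^{1-4\beta}d,$$

*where the $z_{ji}$ are complex.*

*Proof.* Expanding the product and using Lemma 1 bounds the left side by $\log\{(1+R\nu)^d2^{\epsilon d}\}\le w_0d$. This suffices if $w_0^{2/\beta}\epsilon>1$. Assume from now on that $w_0^{2/\beta}\epsilon\le1$.

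**Step 1.** We remove the maximum over $z$ by a variant of symmetrisation and contraction (Ledoux & Talagrand, 1991). Let $\mathcal Z_j$ be the set of functions $E_{\omega_j}(\phi Z_j)$, where $\phi$ is a complex function of $\omega_j$ with $|\phi|\le1$. This set is compact, convex and invariant under multiplication by complex numbers of modulus at most one.

Each $h\in\mathcal Z_j$ has mean zero. It also satisfies $\|h\|_2^2\le\epsilon$, because $E|\langle f,Z_j\rangle|^2\le\epsilon\|f\|_2^2$ for every $f$.

Take independent $\theta_{ji}$, uniform on the unit circle, and define

$$c_{ji}(w)=\frac{2+\theta_{ji}w+\bar\theta_{ji}/w}{8\nu},\qquad X_j(w)=\sum_{i\le\nu}c_{ji}(w)Z_{ji},$$

$$\mathcal N(w,\eta)=\log E\max_{h_j\in\mathcal Z_j}\Big\|\prod_j\{1+\eta h_j+X_j(w)\}\Big\|_W.$$

We claim that the left side in the lemma is at most $\mathcal N(w_0,w_0)$.

By duality, $\|\cdot\|_W$ is a maximum of real parts of linear functionals. Condition on all random variables except one copy $Z=Z_{ji}$ and its coefficient $c=c_{ji}(w_0)$. The maximum then has the form $\max_v\{a_v+R|\ell_v(Z)|\}$, with $a_v$ real and $\ell_v$ linear. Put $e_v=E|\ell_v(Z)|=\max_{h\in\mathcal Z_j}\operatorname{Re}\ell_v(h)$. It suffices to prove

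$$E\max_v\{a_v+R|\ell_v(Z)|\}\le E\max_v\{a_v+3Re_v+\operatorname{Re}(c\,\ell_v(Z))\},\tag{A1}$$

where $3Re_v$ denotes the product $3R\cdot e_v$. Indeed, (A1) replaces $z_{ji}Z_{ji}$ by $3Rh+cZ_{ji}$, with a new maximum over $h\in\mathcal Z_j$. Doing this for one copy after another proves the claim, since $3R\nu\le w_0$.

Write $c=1/(4\nu)+c'$. The variable $c'$ is symmetric, and for every complex $y$,

$$E|\operatorname{Re}(c'y)|\ge\frac{w_0-1}{4\pi\nu}|y|\ge4R|y|.$$

Let $v$ maximise the left side of (A1) at $Z$, and let $v'$ maximise it at an independent copy of $Z$. Put $y=\ell_v(Z)$ and $y'=\ell_{v'}(Z)$. Then $Ea_v=Ea_{v'}$ and $Ee_v=Ee_{v'}=E|y'|$.

On the right side, choose $v$ or $v'$ according to the sign of $\operatorname{Re}\{c'(y-y')\}$, breaking ties at random. Given both copies, each choice has probability $1/2$. The right side is therefore at least

$$Ea_v+3R\,E|y'|-\tfrac18(E|y|+E|y'|)+2R\,E|y-y'|\ \ge\ Ea_v+R\,E|y|.$$

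This proves (A1).

**Step 2.** We bound $\mathcal N$ in two cases.

First take $w=1$. Then $0\le c_{ji}\le1/(2\nu)$, so $Q_j=1+X_j(1)$ is a probability density with $Q_j\ge1/2$. Put $Q=\prod_jQ_j$, $f=E(Q\mid W)$ and $g=\prod_j(1+\eta h_j/Q_j)$. Let $E_Q$ denote expectation when $Y$ has density $Q$. The product in $\mathcal N$ is $Qg$, and $E(Qg\mid W)=fE_Q(g\mid W)$. By the inequalities of Hölder and Jensen,

$$\|Qg\|_W\le\|f\|_2^{1/2}(E_Q|g|^2)^{1/2}\le\|f\|_2^{1/2}(1+2|\eta|^2\epsilon)^{d/2}.$$

Lemma 1, applied given the $\theta_{ji}$, yields

$$\mathcal N(1,\eta)\le\epsilon d(1+|\eta|^2).\tag{A2}$$

Next take $w=w_1:=w_0^{1/\beta}$ and $\eta=\epsilon$. Expand the product according to the set $G$ of factors that contribute $\epsilon h_j$. By the definition of $\mathcal Z_j$, the corresponding term has norm at most

$$\epsilon^{|G|}E'\Big\|\prod_{j\in G}Z_j'\prod_{j\notin G}\{1+X_j(w_1)\}\Big\|_W.$$

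Here $E'$ averages over fresh copies $Z_j'$, so the bound does not involve the $h_j$. Lemma 1 with $\sigma=w_1^2$ gives

$$\mathcal N(w_1,\epsilon)\le\epsilon d(1+w_1^2).\tag{A3}$$

**Step 3.** Put $\eta_1=(w_0\epsilon^{-\beta})^{1/(1-\beta)}\le w_0^2\epsilon^{-2\beta}$, and consider $z\mapsto\mathcal N(w_1^z,\eta_1^{1-z}\epsilon^z)$ for complex $z$. The logarithm of the norm of an analytic function is subharmonic, and this property survives maxima and averages of the norms. Our function is therefore subharmonic.

It depends only on $\operatorname{Re}z$, because the phase of $w$ is absorbed by the $\theta_{ji}$ and that of $\eta$ by the sets $\mathcal Z_j$. It is thus convex on the real line. Its value at $z=\beta$ is $\mathcal N(w_0,w_0)$. By (A2) and (A3), this is at most $\epsilon d\{1+\max(\eta_1^2,w_1^2)\}\le b(\nu)$. ∎

The next lemma bounds a function of many variables by a sum of functions of subsets of them. Its proof is the minimal-fragment argument of Park and Pham (2024), arranged to give a bound relative to an expectation.

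**Lemma 3.** *Let $\omega_j$ be at most $d$ independent variables with values in finite sets $\Omega_j$, and let $\alpha(\omega)\ge0$. Put $r=\lfloor\log_2d\rfloor+1$. For each $j$, independently draw a Poisson$(16\Lambda r)$ number of copies of $\omega_j$. Let $\alpha^*$ be the maximum of $\alpha$ over all choices of one copy for each $j$, or zero if there is no such choice. Then there are functions $\kappa_G\ge0$ of $\omega_G=(\omega_j)_{j\in G}$ such that*

$$\alpha(\omega)\le\sum_G\kappa_G(\omega_G),\qquad\sum_G\Lambda^{|G|}E\kappa_G\le(r+1)E\alpha^*.$$

*Proof.* By integrating over level sets, we may assume that $\alpha$ is the indicator of a family $\mathcal H_0$. Regard each $\omega_G$ as a subset $A$ of the disjoint union of the $\Omega_j$. Let $\operatorname{pr}(A)$ be the product of the probabilities of its elements.

Split the Poisson sample into $r$ independent rounds, with sets of observed values $V_1,\ldots,V_r$. Each $V_i$ contains the elements $e$ independently, with odds $\exp\{16\Lambda\operatorname{pr}(e)\}-1\ge16\Lambda\operatorname{pr}(e)$.

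In round $i$, for each $D\in\mathcal H_{i-1}$, choose a smallest set of the form $A=D'\setminus V_i$ with $D'\in\mathcal H_{i-1}$ and $D'\subset D\cup V_i$. Then $A\subset D$. Put $A$ in $\mathcal C_i$ if $|A|>d2^{-i}$, and in $\mathcal H_i$ otherwise.

By induction, any member of $\mathcal H_i$, together with $V_1\cup\cdots\cup V_i$, contains a member of $\mathcal H_0$. Also $\mathcal H_r\subset\{\emptyset\}$, so $P(\mathcal H_r\ne\emptyset)\le E\alpha^*$. Every member of $\mathcal H_0$ contains a member of $\mathcal C=\mathcal C_1\cup\cdots\cup\mathcal C_r\cup\mathcal H_r$.

Condition on the rounds before $i$, and suppose that $A\in\mathcal C_i$ when $V_i=V$. The set $V'=V\cup A$ contains a member of $\mathcal H_{i-1}$. Fix one such member $D(V')$, depending only on $V'$. Minimality forces $D(V')\setminus V=A$.

Since $|D(V')|<2|A|$, at most $4^l$ pairs $(V,A)$ with $|A|=l$ give the same $V'$. Moreover, $P(V_i=V)\operatorname{pr}(A)\le(16\Lambda)^{-l}P(V_i=V')$. Summing, and then averaging over the earlier rounds, gives

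$$E\sum_{A\in\mathcal C_i}\Lambda^{|A|}\operatorname{pr}(A)\le E\alpha^*\sum_{l\ge1}4^{-l}\le E\alpha^*.$$

Finally, let $\kappa_G(\omega_G)$ be the probability, over the Poisson sample, that $\omega_G\in\mathcal C$. ∎

We now reach the main lemma. A *chain* has a fixed initial state, $L$ rounds and at most $2^d$ states. In each round, the next state is a randomised function of the round number, the current state and a fresh uniform string in $\{-1,1\}^m$.

For $\xi\in\{0,\pm1\}^m$, let $\Pi(\xi)$ be the law of the final state when the coordinates in the support of $\xi$ are frozen at $\xi$ in all $L$ strings. Put $\Phi(\rho)=E\Pi(\xi)$, where the entries of $\xi$ are independent and equal to $1$ and to $-1$ with probability $\rho/2$ each.

**Lemma 4.** *For every $\gamma\in(0,1]$ there is $c_\gamma\in(0,1/4]$ such that, for every chain, $0<\delta\le c_\gamma(dL)^{-1-\gamma}$ and $0\le\rho\le1/2$,*

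$$\Big\|\sum_{i=0}^d(-1)^i\binom di\Phi(\rho+i\delta)\Big\|_1\le100^{-d}.$$

*Proof.* **Step 1.** Freeze each coordinate with probability $\rho$, at a random sign, and absorb this into the chain. Assign the other coordinates independently and uniformly to $d$ groups. Condition on these choices, and draw the $\omega_j$ with

$$\epsilon=\frac{d\delta}{1-\rho}\le2c_\gamma L^{-1}(dL)^{-\gamma}.$$

For $a\in\{0,1\}^d$, let $\Pi_{\omega,a}$ be the output law when group $j$ is frozen according to $a_j\omega_j$. Unconditionally, its mean is $\Phi(\rho+|a|\delta)$, where $|a|=\sum_ja_j$. It is therefore enough to show that

$$E_\omega\Big\|\sum_a(-1)^{|a|}\Pi_{\omega,a}\Big\|_1\le100^{-d}.\tag{A4}$$

**Step 2.** A *configuration* consists of a round, a state, a set $H$ of exposed groups and values $(\omega_j,a_j)_{j\in H}$. Freezing the exposed groups makes the next state a randomised function $W$ of the remaining groups.

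Put $\tau=d/L$. We claim that each configuration has functions $\kappa_G(\omega_G)\ge0$, for nonempty $G\subset H^c$, whose sum $\kappa$ satisfies

$$\max_{|z_j|\le R}\log\Big\|\prod_{j\notin H}(1+z_jZ_j)\Big\|_W\le2\tau+\kappa,\qquad3\sum_G\Lambda^{|G|}E\kappa_G\le\tfrac12\min(1,\tau).\tag{A5}$$

Let $\alpha\ge0$ be the maximum in (A5), and apply Lemma 3 to $(\alpha-\tau)_+$. It suffices to prove

$$(r+1)E(\alpha^*-\tau)_+\le\tfrac16\min(1,\tau),\tag{A6}$$

since the constant term $\kappa_\emptyset$ is then at most $\tau$.

Let $\nu$ be the maximum of $1$ and the Poisson counts, and take $\beta=\gamma/16$. Given the counts, Lemma 2 yields $Ee^{\alpha^*}\le e^{b(\nu)}$, and hence $E\alpha^*\le b(\nu)$.

Put $\nu_0=\lceil C\log(3dL)\rceil$, with $C$ large in terms of $\gamma$. Poisson tails give $P(\nu\ge i)\le de^{-i}$ for $i\ge\nu_0$. Since $b(i)/d$ is bounded by a polynomial in $i$, we obtain $E(\alpha^*;\nu>\nu_0)\le(3dL)^{-3}$. This contributes at most $\min(1,\tau)/12$ to the left side of (A6).

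Put $q=24(r+1)$. We have $\epsilon^{1-4\beta}\le(2c_\gamma)^{3/4}L^{-1}(dL)^{-\gamma/2}$, whereas $\nu_0$ and $q$ are logarithmic in $dL$. A small enough $c_\gamma$ therefore ensures $b(\nu_0)\le\tau/q^2$. Given counts with $\nu\le\nu_0$,

$$E(\alpha^*-\tau)_+\le\min\{b(\nu_0),e^{b(\nu_0)-\tau}\}\le2\min(1,\tau)/q.$$

For the last inequality, use the first term if $\tau\le q$ and the second otherwise. This proves (A6), and with it (A5).

**Step 3.** Given $\omega$, define a *reference run*, starting from $H=\emptyset$. Exposing the groups to which the chain is sensitive is in the spirit of pre-sampling (Unruh, 2007). In each configuration, one of two moves is made.

- With probability $e^{-3\kappa}$, *advance*. Draw the next state from the law of $W$, with the unexposed groups unfrozen, and pass to the next round.
- With probability $(1-e^{-3\kappa})\kappa_G/\kappa\le3\kappa_G$, *expose* $G$. Add $G$ to $H$, draw its switches $\hat a_G$ uniformly from $\{0,1\}^G$, and stay in the same round.

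The run ends after $L$ advances and at most $d$ exposures. From now on, $H$ denotes the final exposed set. Let $H_l$, $W_l$ and $s_l$ be the exposed set, the next-state variable and its realised value at the $l$th advance. For $z\in\mathbb C^d$, define the polynomial

$$\mathcal L(z)=\prod_{l=1}^LE\Big\{\prod_{j\notin H_l}(1+z_jZ_j)\ \Big|\ W_l=s_l\Big\}.$$

Fix $a$. If the same moves are made with the true switches $a$ and the true transitions, the final state has law $\Pi_{\omega,a}$. The likelihood ratio of that process to the reference run is $2^{|H|}1\{\hat a_H=a_H\}\mathcal L(a)$. Thus

$$\Pi_{\omega,a}(s)=E_{\rm ref}\big[2^{|H|}1\{\hat a_H=a_H,\ s_L=s\}\mathcal L(a)\big].\tag{A7}$$

**Step 4.** We need two moment bounds. The first is that, for every $\omega$ and every fixed $z$ with $|z_j|\le R$,

$$E_{\rm ref}\big[|\mathcal L(z)|^{4/3}2^{-|H|}\big]\le e^{3d}.\tag{A8}$$

To see this, accumulate the product move by move, and discount each advance by $e^{-8\tau/3}$. By (A5), the conditional mean of the next factor is at most

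$$e^{-3\kappa+4\kappa/3}+\tfrac12(1-e^{-3\kappa})\le y+\tfrac12(1-y^2)\le1,\qquad y=e^{-3\kappa/2}.$$

The total discount is $e^{-8d/3}$, so (A8) follows.

The second bound is

$$E_\omega E_{\rm ref}\Lambda^{|H|}\le e^d.\tag{A9}$$

In the probability of each run, replace the factors $e^{-3\kappa}$ by $1$ and the exposure probabilities by $3\kappa_G$. No factor then involves $\omega_j$ before group $j$ is exposed, so $\omega_j$ can be integrated at that move. By (A5), each round contributes at most $\sum_{i\ge0}\{\min(1,\tau)/2\}^i\le e^\tau$. This proves (A9).

**Step 5.** For a polynomial $g$ in one variable, Cauchy's formula gives

$$|g(1)-g(0)|\le(R-1)^{-1}E|g(R\theta)|,$$

with $\theta$ uniform on the unit circle. Insert (A7) into (A4), and apply this inequality in each unexposed coordinate. The left side of (A4) is at most

$$\sum_G\ \sum_{z_G\in\{0,1\}^G}2^{|G|}(R-1)^{|G|-d}\max_{|z_j|=R,\ j\notin G}E_\omega E_{\rm ref}\big[|\mathcal L(z)|1\{H=G\}\big].$$

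By Hölder's inequality, (A8) and (A9), the last expectation is at most

$$(2^{|G|}e^{3d})^{3/4}(\Lambda^{-|G|}e^d)^{1/4}\le e^{3d}(2/R)^{|G|}.$$

The whole sum is therefore at most $e^{3d}\{8/R+1/(R-1)\}^d\le100^{-d}$. ∎

For permutations of $N$ items, let $\pi_\lambda$ be the irreducible representation indexed by the partition $\lambda$. Call $N-\lambda_1$ its *level*. Under (C1), $\mathcal V_k$ is spanned by the matrix entries of the representations of level at most $k$ (Ellis et al., 2011).

**Lemma 5.** *Assume (C1) or (C2). Let the set $A$ contain each position independently with probability $q$. Let $F_A$ be a random function from files to $[0,1]$ that does not depend on the records in $A$. Then $\|(EF_A)^{>k}\|_{L^2(U)}\le\sqrt2\,e^{-qk/6}$.*

*Proof.* Let $P_A$ be conditional expectation given the records outside $A$. For a unit vector $\phi$ orthogonal to $\mathcal V_k$,

$$|\langle\phi,EF_A\rangle|\le E\|P_A\phi\|_2\le\langle\phi,(EP_A)\phi\rangle^{1/2}.$$

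It is enough to bound the eigenvalue of $EP_A$ at order or level $l$ by $2e^{-ql/3}$. Under (C2), this eigenvalue is $(1-q)^l$.

Under (C1), $P_A$ averages over the permutations of $A$. Work in $\pi_\lambda$, and write $P_j=P_{\{1,\ldots,j\}}$. By conjugation invariance, $EP_A$ acts as the scalar $E\operatorname{tr}P_{|A|}/\dim\pi_\lambda$.

Suppose that $1\le j<N$ and $\operatorname{tr}P_j>0$, and put $u=\operatorname{tr}\{P_j\pi_\lambda(1\ \ j+1)\}/\operatorname{tr}P_j$. The sum of transpositions $\sum_{i\ge2}(1\ \ i)$ is conjugate to a Jucys–Murphy element. Its eigenvalues are contents of boxes of $\lambda$, and so are at most $\lambda_1-1$ (Vershik & Okounkov, 2005). Hence $(j-1)+(N-j)u\le\lambda_1-1$, which gives $u\le\lambda_1/N$.

The coset decomposition of the permutations of $j+1$ items now yields

$$\frac{\operatorname{tr}P_{j+1}}{\operatorname{tr}P_j}=\frac{1+ju}{j+1}\le1-\frac l{2N}.$$

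The eigenvalue is thus at most

$$Ee^{-(|A|-1)l/(2N)}\le e^{1/2}\exp\{-qN(1-e^{-l/(2N)})\}\le2e^{-ql/3}.\qquad∎$$

## APPENDIX B. PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 1

By enlarging $C_\gamma$, we may assume that $d\ge6$. The result is trivial if $k\ge N$, so we may also assume that $N/n\ge20d$. Put

$$L=\lceil64T\rceil,\qquad\delta=c_\gamma(dL)^{-1-\gamma},\qquad k_0=\lceil60n/\delta\rceil.$$

For large enough $C_\gamma$, we have $k\ge2(k_0+n)$. Let $v_{t,s}(x)$ be the probability of state $s$ after $t$ windows, given the file.

**Step 1: reduction to a chain.** Fix $t\le K$. In each of $L$ rounds, draw a Poisson number of windows with mean $(N-n+1)/(16n)$. Feed them to the procedure, using a counter to ignore all windows after the first $t$. This needs at most $2^S(K+1)\le2^d$ states.

The total mean is at least $2K+2N/n$. By the Poisson Chernoff bound, fewer than $t$ windows are drawn with probability at most $e^{-N/(4n)}\le100^{-d}$.

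Cut the positions into consecutive intervals of length $n$, the last possibly shorter. Within a round, the intervals contain a starting point independently, each with probability at most $1/16$. We may couple these events with independent Bernoulli$(1/4)$ variables $u_i,u_i'$ so that a start in interval $i$ implies $u_i=u_i'=1$.

Interval $i$ can be read only if $u_i=1$ or $u_{i-1}'=1$. These latter events are independent over $i$ and have probability $7/16<1/2$. The windows of a round can therefore be coupled with a uniform sign string $Y$ so that interval $i$ is unread whenever $Y_i=-1$. This coupling does not involve the file.

Drawing $Y$ first, and then the windows from their conditional law, defines a chain for each file $x$. Let $\Phi_s(\rho;x)$ be the probability under $\Phi(\rho)$ that the procedure ends in state $s$. Then

$$|\Phi_s(0;x)-v_{t,s}(x)|\le100^{-d}.$$

**Step 2: the Hoeffding tail.** The law $\Pi(\xi)$ does not depend on the records in the intervals with $\xi_i=-1$. These intervals occur independently with probability $\rho/2$. They can be coupled to contain a set that includes each position independently with probability $\rho/(2n)$. For $\rho\ge d\delta$, Lemma 5 gives

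$$\|\Phi_s(\rho;\cdot)^{>k_0}\|_2\le\sqrt2\,e^{-d\delta k_0/(12n)}\le2\cdot100^{-d}.\tag{B1}$$

Expand $\{y+(1-y)\}^{2d-1}$ by the binomial theorem to obtain

$$1=y^dP_1(y)+(1-y)^dP_2(y).$$

Here $P_1$ and $P_2$ have degree below $d$, and their coefficients have total absolute value at most $9^d$. Let $y$ act as the shift $\rho\mapsto\rho+\delta$, and evaluate at $\rho=0$.

This expresses $\Phi_s(0;x)$ through values at rates in $[d\delta,2d\delta]$ and $d$th differences based in $[0,d\delta]$. The former are controlled by (B1). The latter are at most $100^{-d}$ for every $x$, by Lemma 4. Consequently,

$$\|v_{t,s}^{>k_0}\|_2\le3(0.09)^d\quad\text{for all }t\le K\text{ and all }s.\tag{B2}$$

Summing over at most $2^d$ states proves assertion (1).

**Step 3: change of the file distribution.** We use a telescoping argument related to that of Forbes and Kelley (2018). The row vectors $v_t$ satisfy $v_{t+1}(x)=v_t(x)A_t(x)$. The matrix $A_t(x)$ is stochastic for every $x$, and its entries belong to $\mathcal V_n$.

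Put $\tilde v_t=v_t^{\le k_0}$. Under (C2), use the bounded version given by the Hoeffding formula. Define

$$e_t=\tilde v_{t+1}-\tilde v_tA_t=v_t^{>k_0}A_t-v_{t+1}^{>k_0}.$$

The first expression shows that each entry $e_{t,s}$ is a sum of functions of at most $k_0+n$ positions. Its square therefore has the same mean under $\mu$ and $U$. The second expression and (B2) give $\|e_{t,s}\|_{L^2(U)}\le6\cdot2^S(0.09)^d$.

Stochastic matrices contract the $\ell^1$ norm, and $\tilde v_0=v_0$. Hence, under either $\mu$ or $U$,

$$E\|v_K-\tilde v_K\|_1\le\sum_{t<K}\sum_sE|e_{t,s}|\le6K4^S(0.09)^d\le6(0.36)^d.$$

Since $E_\mu\tilde v_K=E_U\tilde v_K$, the total variation distance is at most $6(0.36)^d\le2^{-d}$. This proves assertion (2). ∎

### B.2 Proof of Proposition 1

Put

$$K_0=\lceil(2N/n)\log(10N)\rceil,\qquad J=\min\{(S-1)\lfloor K/K_0\rfloor,\ \lfloor N/(20n)\rfloor\}.$$

Let $D$ be a union of $J$ disjoint intervals of length $\lceil n/2\rceil$, lying between positions $n$ and $N-n$. Since $K_0\le(8N/n)\log N$, the assumptions give $2k<|D|\le N/20$.

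Pair the records, leaving one unpaired if $N$ is odd. Give the members of each pair opposite signs, and give an unpaired record the sign $+1$. Let $\chi(x)$ be the product of the signs at the positions in $D$.

Consider the orbits of arrangements under swaps within pairs. Call an orbit *good* if at least $|D|/2$ pairs have exactly one member in $D$. Under $U$, a given position in $D$ fails to belong to such a pair with probability at most $|D|/N\le1/20$. By Markov's inequality, the orbit is good with probability at least $0.9$.

Define $\mu$ by drawing the orbit as under $U$ and, if it is good, conditioning on $\chi=1$. Within a good orbit, this fixes the parity of more than $k$ independent fair swap indicators. Any $k$ positions involve at most $k$ indicators, so $\mu$ is $k$-wise uniform. Moreover, $\mu(\chi=1)-U(\chi=1)\ge0.45$.

The procedure works in stages of $K_0$ windows and treats at most $S-1$ intervals in each stage. It keeps one flag for each current interval and one running sign. When a window first contains a current interval, it multiplies in the signs of that interval and sets its flag.

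A window contains a given interval with probability at least $n/(2N)$. Thus all intervals are collected with probability at least $1-N(1-n/(2N))^{K_0}\ge0.9$, independently of the file. The two output distributions differ by at least $0.9\times0.45-0.1>1/4$. ∎

### B.3 Proof of Theorem 2

**Step 1: cost.** An exact shuffle by repeated random splitting uses $O\{(N/B)\lceil\log N/\log(M/B)\rceil\}$ transfers (Sanders, 1998). This is $O_\zeta(N/B)$ in the cases of Step 0 of the algorithm.

Otherwise, the initial split takes one scan with $B+1$ buffers. Switching between row order and column order takes one scan through $B\times B$ tiles. Each column, and each chunk, is one block, so a Fisher–Yates shuffle of blocks performs either type of permutation in $O(N/B)$ transfers.

**Step 2: one row.** Put $k=\lfloor N^{1-\gamma}\rfloor$. We have $m\ge N^{1-\gamma/4}/2$, so $k\le m/4$ for large $N$. Let $\lambda$ be a partition of $m$ of level $l\in[1,k]$, and let $D_\lambda$ be the dimension of $\pi_\lambda$. Counting tableaux gives

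$$\max(3^l,m/2)\le\binom{m-l}l\le D_\lambda\le m^k,$$

and there are at most $2^l$ partitions of level $l$.

Larsen and Shalev (2008) proved the following, uniformly as $m\to\infty$. If $g$ has at most $f\ge1$ fixed points, then

$$|\operatorname{tr}\pi_\lambda(g)|\le D_\lambda^{1/2+\log f/(2\log m)+o(1)}.$$

Take $f=m^{1-\gamma/4}$. A random chunk permutation $g$ has more than $f$ fixed points with probability at most $1/\lceil f/B\rceil!$. This is at most $m^{-k}$, because $f/B\ge N^{1-3\gamma/4}/2$. The orthogonal projection $P=E\pi_\lambda(g)$ therefore satisfies

$$\operatorname{tr}P\le D_\lambda^{1-\gamma/10}+1\le D_\lambda^{1-\gamma/20}.$$

Let $\sigma_1,\ldots,\sigma_t$ be the column permutations, where $t=\lceil280/\gamma\rceil$. Given them, let $\phi$ be the density of the permutation applied to one row, relative to the uniform law. Its Fourier transform is $\hat\phi_\lambda=\pi_\lambda(\sigma_1)P\cdots\pi_\lambda(\sigma_t)P$. Schur orthogonality gives

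$$E\|\hat\phi_\lambda\|_{\rm HS}^2=D_\lambda(\operatorname{tr}P/D_\lambda)^t\le D_\lambda^{-13}.$$

Put $\psi=\phi^{\le k}-1$. Fourier inversion, with sums over levels $1,\ldots,k$, yields

$$E\|\psi\|_\infty\le\sum_\lambda D_\lambda^{3/2}E\|\hat\phi_\lambda\|_{\rm HS}\le\sum_\lambda D_\lambda^{-5}\le2(m/2)^{-4}\le N^{-2}.$$

Following the idea of Alon and Lovett (2013), define

$$\phi^*=\frac{\phi-\psi+\|\psi\|_\infty}{1+\|\psi\|_\infty}.$$

This is a probability density with $(\phi^*)^{\le k}=1$, so it is exactly $k$-wise uniform. It is within $\|\psi\|_\infty$ of $\phi$ in total variation.

**Step 3: the whole file.** Given the split and the column permutations, the rows are permuted independently. Replacing $\phi$ by $\phi^*$ in all $B$ rows changes the law of the file by at most $BN^{-2}\le1/N$.

A uniform split followed by independent uniform orders of the parts is a uniform shuffle. The modified law is therefore $k$-wise uniform. Finally, for large $N$,

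$$C_\gamma n(dT)^{1+\gamma}\le C_\gamma N^{(1-\zeta)(1+\gamma)}\le k.$$

Theorem 1(2) now gives the stated bound. ∎
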